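# Singletons Identify Rank-Preserving Effects in Pairwise Experiments with Separable Nonignorable Attrition

Claude

*Autonomous unpublished manuscript*

## Abstract

When attrition depends on both treatment and the outcome, experimenters usually settle for bounds. We show that a pairwise design can restore point identification, provided the units who lost their partner (singletons) are kept. We assume *separable* attrition. One layer is unaffected by treatment and otherwise arbitrary. A second layer acts independently across units, with a probability that is an unknown function of the unit's own treatment and outcome. Suppose that treatment preserves ranks, partners are i.i.d. given a pair effect, second-layer response probabilities are positive, and distinct outcomes predict the partner's record differently. Then the effect function is identified, without an instrument or a completeness condition, even where the arm means are not. We construct a sign-flip test with finite-sample size control for discrete outcomes, and for continuous outcomes under a Lipschitz bound. For constant effects and smooth within-pair dependence, we give root-$n$ estimators that need no smoothness of the second-layer response probabilities. Under further regularity conditions we derive the semiparametric efficiency bound, which these estimators approach. In a Gaussian benchmark with correlation 0.8 and 20% independent attrition, the standard error at this bound is 7% above that of the paired $t$-test.

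## 1 Introduction

Whether pairing protects an experiment against attrition has long been disputed. Bruhn and McKenzie (2009) count such protection among the advantages of pairs, while Glennerster and Takavarasha (2013) recommend larger strata. Fukumoto (2022) and Bai et al. (2024) show that under nonignorable attrition the difference in means generally misses the average treatment effect, whether singletons are dropped or retained.

Heß and Schmidt (2026) show how singletons increase precision when attrition is independent. They set aside attrition that responds to treatment and outcomes, because identification is then in doubt. Yet that is the case which threatens the conclusions of an experiment. The standard response is partial identification (Horowitz and Manski 2000; Lee 2009), recently extended to stratified designs by Ferman, Siqueira, and Possebom (2026). Randomization tests are available when treatment has no direct effect on response (Heng, Zhang, and Feng 2023), and under monotone selection (Chang and Yu 2026).

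This paper starts from a simple observation. Divide the density of complete pairs by the two marginal densities of *all* respondents, singletons included. Any selection that acts on each unit's own treatment and outcome cancels from this ratio. Any selection that is unaffected by treatment leaves the two members of a pair exchangeable, because treatment was assigned by a coin. The ratio is therefore symmetric once the treatment effect is removed, and the effect can be read off its axis of symmetry.

We turn this observation into three sets of results. All assume independently sampled pairs and attrition made of these two layers.

1. **Identification.** A rank-preserving effect is identified if partners are i.i.d. given a pair effect, second-layer response probabilities are positive, and an observable relevance condition holds (Proposition 1). Even for Gaussian outcomes and a constant effect, neither the complete pairs nor the two marginal distributions suffice on their own (Proposition 2).
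2. **Finite-sample tests.** Comparing real partners with strangers who have the same outcomes yields a sign-flip test. It controls size at every sample size for discrete outcomes, and for continuous outcomes under a Lipschitz bound on either the log response ratio or the log within-pair dependence (Proposition 3). Under smoothness conditions it detects constant effects of order $n^{-1/2}$ (Proposition 4).
3. **Estimation and efficiency.** For identified constant effects and smooth dependence, a reweighted within-pair comparison is asymptotically normal at rate $\sqrt n$ (Proposition 5). At regular interior points of the model, the infimum of the variances of these estimators is the semiparametric efficiency bound (Proposition 6). The bound has a closed form in the Gaussian case with independent attrition (Proposition 7).

The closest literature uses *shadow variables*, which predict the outcome but are independent of response given the outcome. That conditioning on the outcome removes outcome-driven selection is an old idea (Brown 1990; Tang, Little, and Raghunathan 2003; D'Haultfœuille 2010). W. Li, Miao, and Tchetgen Tchetgen (2023) obtain root-$n$ inference from a fully observed shadow variable when an integral equation is solvable. Nearest to us, Y. Li et al. (2023) let incomplete outcomes serve as shadow variables for one another. They identify the full distribution under completeness and estimate it with parametric working models. Their approach would leave effects unrestricted, whereas ours restricts them. In exchange we need neither completeness nor working models. Moreover, the partner need not be a valid shadow variable in our model, since response may depend on the partner's outcome and on shared unobservables.

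Several of our tools have precedents. Symmetry up to row and column factors is the quasi-symmetry of Caussinus (1965), and Honoré (1992) uses exchangeability to handle a known truncation rule in panels. Our test combines the coin-debiasing idea of von Neumann (1951), a comparison resembling the case-time-control design (Suissa 1995), and the biased sign flips of Rosenbaum (1987). Our estimator uses inverse density weights, as in Lewbel and Schennach (2007).

Section 2 sets out the model and the procedures. Section 3 contains the main results, Section 4 measures the cost of robustness, and Section 5 concludes. Proofs are in the appendix.

## 2 Setting

### 2.1 Model and data generating process

There are $n$ pairs, indexed by $p$, with units $i\in\{1,2\}$. An independent fair coin assigns one unit of each pair to treatment ($T$) and the other to control ($C$). Treatment preserves ranks:
$$Y_{p,i}(1)=H(Y_{p,i}(0))$$
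for an unknown increasing bijection $H$ of $\mathbb R$. A constant effect is $H(x)=x+\tau$, and the sharp null is $H(x)=x$.

**Assumption 1 (Separable attrition).** Each unit has an unobserved indicator $V_{p,i}\in\{0,1\}$. The vectors $(Y_{p,1}(0),V_{p,1},Y_{p,2}(0),V_{p,2})$ are i.i.d. across pairs and independent of assignment. Units with $V_{p,i}=0$ are lost. Given these vectors and the assignment, the remaining units respond independently, with probability $\pi_d(Y_{p,i}(0))$ in arm $d\in\{T,C\}$. The functions $\pi_T,\pi_C$ are measurable and unknown.

The first layer, $V$, may depend on both partners' outcomes and may be correlated within the pair. With $\pi_T=\pi_C=1$ we recover the assignment-independent attrition under which Heß and Schmidt prove size control. Since $H$ is invertible, the second layer is an arbitrary function of own treatment and own realized outcome. For example, a worker may report a wage only if it exceeds an independent private reservation value whose distribution is changed by treatment. The sign of $\pi_T-\pi_C$ may vary.

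The assumption does exclude something important: at a given own outcome, the proportional effect of treatment on response may not vary with unobservables that the partners share.

Standard estimators fail in this model. Take $\tau=0$, standard normal outcomes with correlation $r\in(0,1)$, $V\equiv1$, $\pi_C$ constant, and $\pi_T$ strictly increasing with the same mean. Attrition rates are equal across arms, but treated respondents have a mean $b>0$. The difference in means converges to $b$, and the mean within-pair difference to $(1-r)b$.

We now drop the pair index. Let $X_d$ be the untreated outcome of the member in arm $d$, so that $Y_T=H(X_T)$ and $Y_C=X_C$. Let $R_d$ indicate response. We observe the *records* $(R_d,R_dY_d)$.

Put $Z_d=X_d$ if $V_d=1$, and $Z_d=*$ otherwise. By randomization, the law $Q$ of $(Z_T,Z_C)$ is symmetric. Let $\mu$ be the law of $Z_T$ restricted to $\mathbb R$. Throughout, we take $Q$ on $\mathbb R^2$ to have a density $c$ with respect to $\mu\otimes\mu$, as it does when outcomes are discrete or have a joint density. The function $c$ is symmetric, and
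$$\int c(x,x')\,\mu(dx')=P(Z_C\ne *\mid Z_T=x)\le 1. \tag{1}$$

Two further assumptions are used only where stated.

**Assumption 2 (Pair effect).** $Z_T$ and $Z_C$ are i.i.d. given some pair-level variable $U$, which need not be observed.

**Assumption 3 (Constant effect and smooth dependence).** $H(x)=x+\tau$. The measure $\mu$ has a density $g$, and each $g_d=\pi_dg$ is bounded and bounded away from zero on compact sets. The function $c$ is positive and continuously differentiable.

Assumption 3 allows $\pi_T$ and $\pi_C$ to be discontinuous everywhere.

### 2.2 A ratio that attrition leaves symmetric

Define the observable measures
$$\nu_d(B)=P(R_d=1,\,Y_d\in B),\qquad \nu(B\times B')=P(R_T=R_C=1,\,Y_T\in B,\,Y_C\in B').$$
The measure $\nu$ describes complete pairs, while $\nu_T$ and $\nu_C$ also count singletons. We call $L=d\nu/d(\nu_T\otimes\nu_C)$ the *lift*. It measures how much more often two outcomes occur among partners than among strangers.

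**Lemma (Symmetry of the lift).** Under Assumption 1, $L(y,y')=c(H^{-1}(y),y')$ for $\nu_T\otimes\nu_C$-almost every $(y,y')$.

*Proof.* See Appendix A.1.

### 2.3 Inference methods

**The donor test.** To test $H=H_0$, replace each treated outcome by $H_0^{-1}(Y_T)$. Fix a countable partition of $\mathbb R$ into bins $B_j$, scores $w_{jk}=-w_{kj}$, and a number $\Gamma\ge1$.

1. Call the first $\lfloor n/4\rfloor$ pairs *test pairs*. In each other pair, pick one member with a fresh fair coin. If that member responded, it is a *donor*.
2. Go through the complete test pairs in order. If a pair occupies bins $j,k$ with $w_{jk}\neq0$, give each member the earliest unused donor from its own bin. Skip the pair if either donor is unavailable.
3. Retain the pair if each member's donor comes from the opposite arm. Its score is $\xi_p=w_{jk}$, where $j$ is the bin of its treated member.
4. The one-sided $p$-value is the probability that $\sum_p|\xi_p|s_p\ge\sum_p\xi_p$. The sums run over retained pairs, and the $s_p$ are independent signs, equal to $+1$ with probability $\Gamma/(1+\Gamma)$.

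Step 3 thins each arm where it is overrepresented, without estimating any response probability. For $\Gamma=1$, step 4 is the usual within-pair randomization test.

**The lift estimator.** Let $\hat g_d(y)$ be the number of arm-$d$ respondents, including singletons, in the bin of width $h$ that contains $y$, divided by $nh$. Let $\Psi$ be the set of smooth, compactly supported functions on $\mathbb R^2$ with $\psi(x,x')=-\psi(x',x)$. For $\psi\in\Psi$ put
$$\hat W_p(t)=\frac{\psi(Y_{p,T}-t,\,Y_{p,C})}{\hat g_T(Y_{p,T})\,\hat g_C(Y_{p,C})},\qquad \hat M_\psi(t)=\frac1n\sum_p\hat W_p(t),$$
with $\hat W_p=0$ for incomplete pairs. This estimates $\iint\psi(y-t,y')L(y,y')\,dy\,dy'$, which vanishes at $t=\tau$ by the Lemma.

Fix a sequence $\psi_1,\psi_2,\ldots$ in $\Psi$ such that every $\psi\in\Psi$ is a uniform limit of members supported in a common compact set. Let the pilot $\tilde\tau$ minimize $\sum_l2^{-l}\min\{1,|\hat M_{\psi_l}(t)|\}$ over a compact interval known to contain $\tau$. The estimator $\hat\tau_\psi$ is the root of $\hat M_\psi$ nearest to $\tilde\tau$.

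For $\psi(x,x')=(x-x')\omega(x)\omega(x')$ with a window $\omega\ge0$, the estimator is a fixed point of a weighted regression with pair fixed effects. The pair weights are $\omega(Y_T-t)\omega(Y_C)/(\hat g_T\hat g_C)$, so the singletons enter through the weights.

For standard errors, let $\bar W_d(y)$ be the average of $\hat W_p$ over all pairs whose arm-$d$ member responded in the bin of $y$. Evaluate at $\hat\tau_\psi$
$$\hat\varphi_p=\hat W_p-R_{p,T}\bar W_T(Y_{p,T})-R_{p,C}\bar W_C(Y_{p,C}),\qquad \hat v_\psi=\frac{n^{-1}\sum_p\hat\varphi_p^2}{\hat M_\psi'(\hat\tau_\psi)^2}.$$

All asymptotic statements use bins of width $h$ with $nh/\log n\to\infty$ and $nh^2\to0$, for example $h=n^{-2/3}$.

## 3 Results and Discussion

### 3.1 Pairs and singletons together identify the effect

Let $\kappa_x$ be the conditional law of the treated member's record, given that the control responded with outcome $x$. It is a feature of the observed distribution. Call $\kappa$ *periodic* if, for some $\delta\neq0$, $\nu_C$ is equivalent to its translate by $\delta$ and $\kappa_{x+\delta}=\kappa_x$ almost everywhere.

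**Proposition 1 (Identification).** Let Assumptions 1 and 2 hold with $\pi_T,\pi_C>0$. Consider any other model that satisfies Assumption 1 with positive second-layer response probabilities, has effect function $\tilde H$, and generates the same joint law of records.

(a) If $x\mapsto\kappa_x$ is one-to-one on a set of full $\nu_C$-measure, then $\tilde H=H$ $\mu$-almost everywhere.

(b) If both effects are constant and $\kappa$ is not periodic, then the two effects are equal.

*Proof.* See Appendix A.2.

Part (a) identifies the distribution of individual effects among the respondents of either arm. The arm means are not identified when $P(V=0)>0$, since outcomes of units with $V=0$ can be changed at will.

**Remark (Completeness is not needed).** Take $V\equiv1$ and $Y(0)=U+\varepsilon$, with $U$ binary and $\varepsilon$ normal. Then $c$ has rank two, so completeness fails. But $P(U=1\mid X_C=x)$ is strictly increasing, and part (a) applies.

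**Remark (Heterogeneous effects).** Rank preservation is needed only in distribution. Suppose that units are i.i.d. given $U$, that $(Y(1),V)$ and $(H(Y(0)),V)$ have the same law given $U$, and that the second layer acts on the realized outcome. The records then have the same law as in our model, so all results about $H$ carry over.

The paired $t$-test uses only $\nu$, and the two-sample $t$-test uses only $(\nu_T,\nu_C)$. Neither input is enough. Define the *Gaussian benchmark* by bivariate normal untreated outcomes with a common mean, variance $\sigma^2$ and correlation $r\in(0,1)$, a constant effect $\tau$, and independent loss of each unit with probability $q\in(0,1)$. Its $\kappa$ is one-to-one, so the full records identify $\tau$.

**Proposition 2 (Both parts of the data are needed).** In the Gaussian benchmark, for every $\tau'$ sufficiently close to $\tau$, there are two models with constant effect $\tau'$ that satisfy Assumptions 1 and 2 with $\pi_T,\pi_C>0$. One has the same $\nu$ as the benchmark. The other has the same $(\nu_T,\nu_C)$.

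*Proof.* See Appendix A.3.

### 3.2 Size and power of the donor test

**Proposition 3 (Finite-sample size control).** Let Assumption 1 hold with $H=H_0$. Suppose that one of the following holds.

(a) On each cell $B_j\times B_k$ with $w_{jk}\ne0$, $\operatorname{ess\,sup}c\le\Gamma\operatorname{ess\,inf}c$.

(b) On each bin $B_j$, $\theta_j\pi_C\le\pi_T\le\sqrt\Gamma\,\theta_j\pi_C$ for some constant $\theta_j$.

Then $P(p\text{-value}\le\alpha)\le\alpha$ for every $n$ and $\alpha$.

*Proof.* See Appendix A.4.

The probability includes the sampling of pairs. For discrete outcomes with one value per bin, (a) holds with $\Gamma=1$ and nothing further is assumed. For continuous outcomes, $\Gamma=e^{2Kh}$ is valid in either of two cases:

- $\log c$ is $K$-Lipschitz in each argument on the cells used, and $\pi_T,\pi_C$ are arbitrary.
- $\log(\pi_T/\pi_C)$ is $K$-Lipschitz, and $Q$ is arbitrary.

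Inverting the test gives finite-sample confidence sets under the same conditions. The next result shows that this allowance has no asymptotic cost.

**Proposition 4 (Local power).** Let Assumptions 1 and 3 hold. Let $w_{jk}$ be the values at bin midpoints of a nonzero, continuous, antisymmetric function $w$ with compact support, and let $\log\Gamma=o(n^{-1/2})$. The level-$\alpha$ donor test of the hypothesis that the effect equals $\tau-\delta/\sqrt n$ has rejection probability tending to
$$\Phi\!\left(\frac{\delta\,\Delta_w}{2s_w}-z_\alpha\right).$$
Here $z_\alpha=\Phi^{-1}(1-\alpha)$ and, with $e=g_Tg_C/(g_T+g_C)$,
$$\Delta_w=-\iint w\,\partial_1c\;e(x)e(x')\,dx\,dx',\qquad s_w^2=\iint w^2c\;e(x)e(x')\,dx\,dx'.$$

*Proof.* See Appendix A.5.

Say that *the axis is unique* if $c(x+t,x')$ is symmetric in $(x,x')$ only for $t=0$. Under Assumptions 1–3 this holds whenever $\kappa$ is not periodic (Appendix A.2). A unique axis implies $\partial_1c\not\equiv\partial_2c$, since otherwise $c$ would be a function of $x+x'$. By antisymmetry of $w$, we may replace $\partial_1c$ in $\Delta_w$ by $(\partial_1c-\partial_2c)/2$. Hence some $w$ has $\Delta_w>0$.

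### 3.3 Root-$n$ estimation and the efficiency bound

For antisymmetric $\psi$, put $m(x)=\int\psi(x,x')c(x,x')\,dx'$ and
$$\varphi_\psi=\frac{R_TR_C\,\psi(X_T,X_C)}{g_T(X_T)g_C(X_C)}-\frac{R_T\,m(X_T)}{g_T(X_T)}+\frac{R_C\,m(X_C)}{g_C(X_C)}. \tag{2}$$
For $\psi\in\Psi$ let $\Lambda_\psi=\iint\psi\,\partial_1c\,dx\,dx'$ and $v_\psi=E[\varphi_\psi^2]/\Lambda_\psi^2$. By the argument just given, a unique axis implies that $\Lambda_\psi\neq0$ for some $\psi$.

**Proposition 5 (Asymptotic normality).** Let Assumptions 1 and 3 hold, let the axis be unique, and let $\psi\in\Psi$ have $\Lambda_\psi\ne0$. Then
$$\sqrt n(\hat\tau_\psi-\tau)=-\frac1{\Lambda_\psi\sqrt n}\sum_p\varphi_{\psi,p}+o_P(1)\ \xrightarrow{d}\ N(0,v_\psi),$$
and $\hat v_\psi\to v_\psi$ in probability.

*Proof.* See Appendix A.6.

The data can choose $\psi$. Take a basis of the span of $\psi_1,\ldots,\psi_J$. At $\tilde\tau$, compute the vector $\hat\Lambda$ of derivatives $\hat M'$ and the second-moment matrix $\hat\Omega$ of the residuals $\hat\varphi_p$. Let $\hat\tau_J$ be the lift estimator whose $\psi$ has coefficients $\hat\Omega^{-1}\hat\Lambda$.

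Call a model *interior* if the following hold.

- $Q$ has positive $C^1$ densities $f$ on $\mathbb R^2$ and $f_*$ on $\mathbb R\times\{*\}$, and $g$ is $C^1$.
- The Fisher information $\iint(\partial_1f)^2/f+\int(f_*')^2/f_*$ is finite.
- $Q(\{(*,*)\})>0$ and $\sup\pi_d<1$ for both arms.

**Proposition 6 (Efficiency bound).** Consider the semiparametric model defined by Assumptions 1 and 3, at an interior point with a unique axis. Every regular estimator of $\tau$ has asymptotic variance at least
$$v^*=\inf_{\psi\in\Psi:\ \Lambda_\psi\ne0}v_\psi<\infty .$$
For each sufficiently large fixed $J$, the estimator $\hat\tau_J$ is regular and asymptotically normal. Its asymptotic variance decreases to $v^*$ as $J\to\infty$.

*Proof.* See Appendix A.7.

Thus, to first order, the symmetry of the lift carries all the information about $\tau$ in this model.

## 4 Comparison with methods that assume independent attrition

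Suppose attrition is in fact independent, but the researcher assumes only that it is separable. The cost of this caution can be computed exactly.

**Proposition 7 (Gaussian benchmark).** In the Gaussian benchmark,
$$v^*=\frac{2\sigma^2(1-r)}{(1-q)^2}\left[1+\frac{q(1-r)(1+2r-rq)}{r^2}\right].$$

*Proof.* See Appendix A.8.

The first factor is the asymptotic variance of the mean within-pair difference. The optimally weighted estimator of Heß and Schmidt has variance $2\sigma^2(1-r)/[(1-q)(1-rq)]$. Table 1 evaluates these formulas.

**Table 1.** Standard error at the bound $v^*$, relative to the paired estimator and, in parentheses, to the optimally weighted estimator.

| Correlation | $q=0.1$ | $q=0.2$ | $q=0.3$ |
|---|---|---|---|
| $r=0.25$ | 1.66 (1.73) | 2.12 (2.31) | 2.48 (2.85) |
| $r=0.50$ | 1.18 (1.21) | 1.33 (1.41) | 1.45 (1.60) |
| $r=0.80$ | 1.04 (1.05) | 1.07 (1.10) | 1.11 (1.15) |

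The relative cost vanishes as $q\to0$ or $r\to1$. It diverges as $r\to0$, where partners no longer carry information about each other.

## 5 Conclusion and discussion

Under independent attrition, good matches and retained singletons improve precision. Under separable attrition and the conditions of Proposition 1, they also deliver identification. Anticipated attrition can therefore be a reason to pair. With strong matches, the Gaussian benchmark suggests that the added protection costs little.

Separability and rank preservation are substantive assumptions, and the estimates belong next to bounds that do not use them. They do have a testable implication: some increasing transformation of the treated outcome must make the lift symmetric.

Two questions remain open. We identify a general $H$, but prove root-$n$ estimation only for constant effects. Also, the donor test obtains its finite-sample guarantee by discarding data, and we do not know whether a test with that guarantee can reach the bound of Proposition 6.

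## Appendix A: Proofs

### A.1 Proof of the Lemma

By Assumption 1, $P(R_d=1,X_d\in dx)=\pi_d(x)\mu(dx)$ and
$$P(R_T=R_C=1,\,X_T\in dx,\,X_C\in dx')=c(x,x')\,\pi_T(x)\mu(dx)\,\pi_C(x')\mu(dx').$$
Substitute $y=H(x)$ and $y'=x'$. $\square$

### A.2 Proof of Proposition 1

We first prove the following claim under Assumptions 1 and 2.

*Let $S$ be an increasing bijection of $\mathbb R$ such that the image of $\mu$ under $S$ is equivalent to $\mu$. If $c(Sx,x')$ is symmetric almost everywhere, then $\kappa_{S^2x}=\kappa_x$ almost everywhere.*

**Step 1: Moving $S$ between arguments.** The two symmetries give $c(Sx,x')=c(Sx',x)=c(x,Sx')$. All integer powers of $S$ preserve null sets. Hence, almost everywhere,
$$c(S^kx,S^lx')=c(S^{k+l}x,x'),\qquad k,l\in\mathbb Z.$$

**Step 2: A bounded convex sequence.** Fix a Borel set $B$ and put $\gamma_k=\int_B\int_Bc(S^kx,x')\,\mu(dx')\mu(dx)$. By (1), $0\le\gamma_k\le1$.

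Let $u_k$ be the $\mu$-density of the image of $\mu|_B$ under $S^k$, with $u_k(*)=0$. Put $\zeta_k=E[u_k(Z_T)\mid U]$. Assumption 2 and Tonelli's theorem give
$$E[\zeta_k\zeta_l]=E[u_k(Z_T)u_l(Z_C)]=\int_B\int_Bc(S^kx,S^lx')\,d\mu\,d\mu=\gamma_{k+l}.$$
Therefore
$$\gamma_{2k+2}-2\gamma_{2k}+\gamma_{2k-2}=E[(\zeta_{k+1}-\zeta_{k-1})^2]\ge0.$$
A bounded convex sequence on $\mathbb Z$ is constant, so $\zeta_2=\zeta_0$ almost surely.

**Step 3: Invariance.** Multiply $\zeta_2=\zeta_0$ by $P(Z_C\in B'\mid U)$ and take expectations. This shows that $c(S^2x,x')$ and $c(x,x')$ have equal integrals over every $B\times B'$, so they agree almost everywhere. On the event that the treated member responds, $\kappa_x$ has density $c(H^{-1}y,x)$ with respect to $\nu_T$. Its remaining mass is on nonresponse. The claim follows from the symmetry of $c$.

**Step 4: Conclusion.** Mark the other model with tildes. By positivity, $\mu$, $\nu_C$ and $\tilde\mu$ are equivalent. Likewise $\nu_T$ is equivalent to the images of $\mu$ under both $H$ and $\tilde H$. So $S=H^{-1}\circ\tilde H$ maps $\mu$ to an equivalent measure. The Lemma gives $c(Sx,x')=\tilde c(x,x')$, which is symmetric, and the claim applies.

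In case (a), it yields $S^2x=x$ almost everywhere. Since $S$ is increasing, $Sx=x$ at every such point. In case (b), $S$ is a translation, and a nonzero translation would make $\kappa$ periodic. $\square$

Under Assumption 3, $\mu$ is equivalent to Lebesgue measure, so the claim applies to every translation. This gives the uniqueness of the axis asserted in Section 3.2.

### A.3 Proof of Proposition 2

Normalize to mean zero, $\sigma=1$ and $\tau=0$. Write $\delta=\tau'$ and $\lambda=1-q$. Let $f_2$ and $f_1$ be the bivariate and marginal normal densities.

**Same complete pairs.** Put $s=x+\delta/2$, $s'=x'+\delta/2$ and $\theta=\delta/[2(1-r)]$. Expanding the quadratic form gives
$$\lambda^2f_2(x+\delta,x')=\lambda^2e^{-\theta\delta/2}f_2(s,s')e^{-\theta s+\theta s'}=G(x,x')\,\pi_T(x)\pi_C(x'),$$
where
$$\pi_T(x)=e^{-\theta s-|\theta s|},\quad \pi_C(x')=e^{\theta s'-|\theta s'|},\quad G=\lambda^2e^{-\theta\delta/2}f_2(s,s')e^{|\theta s|+|\theta s'|}.$$
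Both response probabilities lie in $(0,1]$. The mass $D$ of $G$ tends to $\lambda^2<1$ as $\delta\to0$.

Because $r>0$, $f_2$ is a mixture of products of two identical densities. The same is then true of $G/D$. Draw the untreated outcomes from $G/D$, and let the $V_i$ be independent Bernoulli$(\sqrt D)$ variables. With effect $\delta$, this model reproduces $\nu$.

**Same marginals.** Put $g(x)=\lambda\max\{f_1(x+\delta),f_1(x)\}$, whose mass $D'$ is below one for small $\delta$. Take independent units with outcome density $g/D'$ and independent $V_i\sim$ Bernoulli$(D')$. Set $\pi_T(x)=\lambda f_1(x+\delta)/g(x)$ and $\pi_C(x)=\lambda f_1(x)/g(x)$. With effect $\delta$, this model reproduces $\nu_T$ and $\nu_C$. $\square$

### A.4 Proof of Proposition 3

Let $a_j$ be the probability that the treated member responds with transformed outcome in $B_j$. Define $b_k$ likewise for the control, and let $P_{jk}$ be the probability of both events.

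**Step 1: A cross-product inequality.** We claim that whenever $w_{jk}\neq0$,
$$P_{jk}\,b_ja_k\le\Gamma\,P_{kj}\,a_jb_k. \tag{3}$$
Under (a), the Lemma gives $P_{jk}\le a_jb_k\operatorname{ess\,sup}c$ and $P_{kj}\ge a_kb_j\operatorname{ess\,inf}c$. By symmetry, both extremes can be taken over $B_j\times B_k$, and (3) follows.

Under (b), let $P^0_{jk}=P^0_{kj}$ be the value of $P_{jk}$ with $\pi_C$ in place of $\pi_T$. Then
$$P_{jk}b_ja_k\le\Gamma\theta_j\theta_kP^0_{jk}b_jb_k,\qquad P_{kj}a_jb_k\ge\theta_j\theta_kP^0_{jk}b_jb_k,$$
which again gives (3).

**Step 2: Conditioning.** Condition on which test pairs are complete and on their unordered bins. Condition also on which other pairs supply a donor and on the donors' bins. This information determines the allocation of donors.

Since pairs are independent, the orientations of the test pairs and the arms of the donors remain independent. A test pair in bins $\{j,k\}$ has its treated member in $j$ with probability $P_{jk}/(P_{jk}+P_{kj})$. A donor in bin $j$ is treated with probability $a_j/(a_j+b_j)$. So the probabilities of being retained with score $w_{jk}$ and with score $w_{kj}$ are in the ratio $P_{jk}b_ja_k:P_{kj}a_jb_k$.

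**Step 3: Size.** No donor is used twice. After conditioning also on the retained set, the signs of the $\xi_p$ are therefore independent, and the $|\xi_p|$ are fixed. By (3), each sign is positive with probability at most $\Gamma/(1+\Gamma)$. Hence $\sum\xi_p$ is stochastically dominated by its reference distribution. The $p$-value is valid conditionally, and so unconditionally. $\square$

### A.5 Proof of Proposition 4

The transformed treated outcome is $X_T+\delta/\sqrt n$. Only $O(1/h)$ bins have nonzero scores, and on them $a_j$ and $b_j$ are uniformly of exact order $h$.

**Step 1: Donors do not run out.** Demand in bin $j$ is at most a sum of two binomials whose means total at most $n(a_j+b_j)/4$. Supply is binomial with mean at least $3n(a_j+b_j)/8$. By Chernoff's bound and $nh/\log n\to\infty$, all these counts are within 10% of their means with probability tending to one. Supply then exceeds demand in every relevant bin.

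We may therefore extend each bin's queue with infinitely many independent artificial donors having the same arm probabilities. Setting $\xi_p=0$ for test pairs that are not retained, the $\xi_p$ become bounded and i.i.d.

**Step 2: Moments.** Put $e_j=a_jb_j/(a_j+b_j)$ and $L_{jk}=P_{jk}/(a_jb_k)$. When $w_{jk}\ne0$, a pair is retained with its treated member in $j$ and its control in $k$ with probability $L_{jk}e_je_k$. By the Lemma, $L_{jk}$ is a weighted average of $c(x-\delta/\sqrt n,x')$ over the cell. Since $h=o(n^{-1/2})$, at the midpoints we have, uniformly,
$$L_{jk}=c(x_j,x_k)-\delta n^{-1/2}\partial_1c(x_j,x_k)+o(n^{-1/2}).$$
The first term contributes exactly zero to $E\xi_p$, by antisymmetry of $w$.

The step function $e_j/h$ is locally bounded and converges to $e$ locally in $L^1$, because bin averages and small translates of $g_d$ converge to $g_d$ in that sense. Thus $\sqrt n\,E\xi_p\to\delta\Delta_w$ and $E\xi_p^2\to s_w^2$.

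**Step 3: Limits.** With $n_0=\lfloor n/4\rfloor$, the Lindeberg–Feller theorem gives $n_0^{-1/2}\sum\xi_p\to N(\delta\Delta_w/2,s_w^2)$. On the same scale, the reference distribution has mean $O(\sqrt n\log\Gamma)=o(1)$ and variance tending to $s_w^2$ in probability. Its summands are uniformly small, so its upper $\alpha$-quantile tends to $s_wz_\alpha$ in probability. $\square$

### A.6 Proof of Proposition 5

Translate the treated outcomes and their grid so that $\tau=0$. Index treated bins (rows) by $j$ and control bins (columns) by $k$, with midpoints $x_j,x_k'$ and respondent counts $N_j,N'_k$. Keep the notation $a_j,b_k,P_{jk},L_{jk}$.

For $t$ in a compact set, only $O(1/h)$ bins matter, and all statements below refer to those bins. On them, $a_j,b_k$ are of exact order $h$ and $L_{jk}$ is bounded. For any compactly supported $C^1$ function $\chi$, the Lemma gives
$$\iint_{\text{cell }(j,k)}\chi\,d\nu=a_jb_k\{(\chi c)(x_j,x'_k)+O(h)\}. \tag{4}$$
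This uses no smoothness of $g_T$ or $g_C$.

**Step 1: A good event.** Fix a small $\varepsilon>0$ and set $t=0$. Consider the sum of $R_{p,C}\,\psi(X_{p,T},X_{p,C})\,h/b_{k(p)}$ over the pairs in row $j$. It is a sum of $n$ bounded i.i.d. terms with variance $O(h)$. By (4), its mean is $na_j\{m(x_j)+O(h)\}$. The analogous column sum has mean $nb_k\{-m(x'_k)+O(h)\}$.

Let $\mathcal E$ be the event that all these sums, and all counts, are within $\varepsilon nh$ of their means. By Bernstein's inequality, $P(\mathcal E^c)$ decays faster than any power of $n$. On $\mathcal E$, for large $n$, the $\hat W_p$ are uniformly bounded and
$$\hat W_p=\frac{R_TR_C\,\psi\,h^2}{a_jb_k}+O(\varepsilon),\quad \bar W_T(x_j)=\frac{h\,m(x_j)}{a_j}+O(\varepsilon),\quad \bar W_C(x'_k)=-\frac{h\,m(x'_k)}{b_k}+O(\varepsilon). \tag{5}$$
The same holds with one pair omitted.

Let $\varphi^h$ be (2) with $g_T,g_C$ replaced by their bin averages. These averages converge locally in $L^1$ and are bounded below. Hence $\varphi^h$ is uniformly bounded and $\varphi^h\to\varphi_\psi$ in $L^2$.

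**Step 2: Bias.** Singling out one pair gives
$$E\hat M_\psi(0)=n^2h^2\sum_{j,k}\rho_{jk}\iint_{\text{cell }(j,k)}\psi\,d\nu,\qquad \rho_{jk}=E\frac1{(1+N_j)(1+N'_k)},$$
where the counts now come from the other $n-1$ pairs. Use $(1+N)^{-1}=\int_0^1(1-s)^Nds$ for each count and rescale the variables of integration:
$$n^2a_jb_k\rho_{jk}=\int_0^{na_j}\!\!\int_0^{nb_k}\Big(1-\frac{u+v}n+\frac{L_{jk}uv}{n^2}\Big)^{n-1}dv\,du.$$
Since $u,v=O(nh)$, the integrand lies between $0$ and $e^{-(u+v)/2}$ for large $n$. The triangle $u+v\le4\log n$ lies inside the domain, and on it the integrand is $e^{-u-v}\{1+O(n^{-1}\log^2n)\}$. So the integral is $1+O(n^{-1}\log^2n)$.

Combining this with (4), and using that $\psi c$ is antisymmetric,
$$E\hat M_\psi(0)=\iint\psi c+O(h+n^{-1}\log^2n)=o(n^{-1/2}).$$

**Step 3: Linearization.** Let $G=\sum_p\hat W_p(0)$. Let $G^-$ be the same statistic without pair $n$, keeping the divisor $nh$ in the histograms.

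The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_pE(F-F_p)^2$ for a function $F$ of independent inputs and any $F_p$ that omits input $p$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Therefore
$$n^{-1}\operatorname{Var}\Big(G-\sum_p\varphi_{\psi,p}\Big)\le E(G-G^--\varphi_{\psi,n})^2. \tag{6}$$

Adding pair $n$ contributes its own term. If its treated member responds in row $j$, it also multiplies the old terms of that row by $1-1/(N_j+1)$, and likewise for its column $k$. With counts and averages taken from the first $n-1$ pairs,
$$G-G^-=\hat W_n-R_{n,T}\frac{N_j}{N_j+1}\bar W_T(x_j)-R_{n,C}\frac{N'_k}{N'_k+1}\bar W_C(x'_k)+\frac{R_{n,T}R_{n,C}\,G^-_{jk}}{(N_j+1)(N'_k+1)},$$
where $G^-_{jk}$ is the sum of the old terms in cell $(j,k)$.

On the good event the last term is $O(1/(nh))$, so (5) gives $G-G^-=\varphi^h_n+O(\varepsilon)$. Off that event, $G$ and $G^-$ are bounded by a polynomial in $n$. Since $\varepsilon$ is arbitrary, the right side of (6) tends to zero. Together with Step 2 and $E\varphi_\psi=0$, this yields
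$$\sqrt n\,\hat M_\psi(0)=n^{-1/2}\sum_p\varphi_{\psi,p}+o_P(1). \tag{7}$$

**Step 4: The root and its variance.** Put $M_\psi(t)=\iint\psi(x,x')c(x+t,x')\,dx\,dx'$, so that $M_\psi(0)=0$ and $M'_\psi(0)=\Lambda_\psi$.

On $\mathcal E$, replacing the histograms by their means changes $\hat M_\psi(t)$ and $\hat M'_\psi(t)$ by $O(\varepsilon)$, and both functions have bounded Lipschitz constants. The law of large numbers and (4) therefore give $\hat M_\psi\to M_\psi$ and $\hat M_\psi'\to M'_\psi$ in probability, uniformly on compact sets.

The pilot criterion thus converges uniformly to a continuous function. That function vanishes only where $c(x+t,x')$ is symmetric, which is at $t=0$. So $\tilde\tau$ is consistent. With probability tending to one, $\hat M_\psi$ has exactly one root in a small fixed neighborhood of zero. This root tends to zero and equals $\hat\tau_\psi$. The mean value theorem and (7) give the stated expansion.

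Finally, (5) gives $\hat\varphi_p=\varphi_p^h+O(\varepsilon+|t|)$ uniformly in $p$ on $\mathcal E$. At any consistent value of $t$, therefore, $n^{-1}\sum\hat\varphi_p^2\to E\varphi_\psi^2$ in probability. $\square$

### A.7 Proof of Proposition 6

We use two standard facts (van der Vaart 1998, Sections 25.3–25.5). First, observing a fixed function of the data preserves differentiability in quadratic mean and replaces scores by their conditional expectations. Second, let $\ell$ be the score for $\tau$, and let $\mathcal A$ be the space of mean-zero, square-integrable functions of the records that are orthogonal to a linear space of nuisance scores. Then every regular estimator has asymptotic variance at least $1/I$, where
$$I=\sup_{\varphi\in\mathcal A\setminus\{0\}}\frac{(E[\varphi\ell])^2}{E[\varphi^2]}. \tag{8}$$

**Step 1: Submodels.** Change $\tau$ while holding the response probabilities fixed as functions of the realized outcome. The score $\ell$ is $-\partial_1f/f$ on $\mathbb R^2$, $-f_*'/f_*$ on $\mathbb R\times\{*\}$, and zero when $Z_T=*$.

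Perturb $Q$ to $(1+\theta s)Q$, where $s$ is the centered version of a symmetric function that is smooth and compactly supported on each piece of $(\mathbb R\cup\{*\})^2$. Such $s$ are dense among the symmetric mean-zero functions in $L^2(Q)$. Perturb $\pi_d$ to $\pi_d(1+\theta\beta_d)$ with $\beta_d$ bounded. This has score $\beta_d(Z_d)(R_d-\pi_d)/(1-\pi_d)$ on $\{Z_d\neq*\}$.

For small parameters, these perturbations preserve Assumptions 1 and 3. They are jointly differentiable in quadratic mean: the location family has finite Fisher information, and the other factors have uniform first-order expansions.

**Step 2: The space $\mathcal A$.** Any square-integrable function of the records has a unique representation
$$\varphi=k+R_Tu(X_T)+R_Cv(X_C)+R_TR_CA(X_T,X_C).$$
Each term is square-integrable, because a respondent's partner is lost with conditional probability bounded away from zero.

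Orthogonality to all $\beta_T$-scores means $E[\beta_T\pi_T(u+R_CA);Z_T\neq*]=0$ for all $\beta_T$, and similarly for the control arm. These conditions are equivalent to
$$u(x)=-\int A(x,x')c(x,x')g_C(x')\,dx',\qquad v(x')=-\int A(x,x')c(x,x')g_T(x)\,dx. \tag{9}$$

Mean zero and orthogonality to all $s$ are equivalent to antisymmetry of
$$E[\varphi\mid Z_T,Z_C]=k+(\pi_Tu)(Z_T)+(\pi_Cv)(Z_C)+\pi_T(Z_T)\pi_C(Z_C)A(Z_T,Z_C),$$
where terms evaluated at $*$ are zero. At $(*,*)$, antisymmetry gives $k=0$. At $(x,*)$ it gives $\pi_Tu=-\pi_Cv$. On $\mathbb R^2$ it then says that $\psi(x,x')=g_T(x)g_C(x')A(x,x')$ is antisymmetric. By (9), $\varphi=\varphi_\psi$.

Conversely, $\varphi_\psi$ satisfies all these conditions whenever $\psi$ is antisymmetric and
$$\|\psi\|^2:=\iint\frac{\psi^2c}{g_T(x)g_C(x')}\,dx\,dx'<\infty.$$

The first term of (2) has $L^2$ norm $\|\psi\|$, and the other two are conditional expectations of it, up to sign. So $(E\varphi_\psi^2)^{1/2}\le3\|\psi\|$. For antisymmetric $\psi$, the weight in $\|\psi\|$ may be symmetrized, and it is locally bounded. Smooth compactly supported functions are dense in the resulting $L^2$ space, where antisymmetrization is a contraction. Hence $\{\varphi_\psi:\psi\in\Psi\}$ is dense in $\mathcal A$, and so is $\{\varphi_{\psi_l}:l\ge1\}$.

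**Step 3: The bound.** For $\psi\in\Psi$,
$$E[\varphi_\psi\mid Z_T,Z_C]=\frac{\psi(Z_T,Z_C)}{g(Z_T)g(Z_C)}-\frac mg(Z_T)+\frac mg(Z_C).$$
Take the inner product of each term with $\ell$. Since $f=c\,g\otimes g$, the first gives $-\Lambda_\psi-\int mg'/g$. Integration by parts shows that the second gives $\int mg'/g$. The third gives zero, because $E[\ell\mid Z_C]=0$. Thus $E[\varphi_\psi\ell]=-\Lambda_\psi$. By density, (8) equals $1/v^*$.

**Step 4: Sharpness.** The map $\psi\mapsto\varphi_\psi$ is linear and, by uniqueness of the representation, injective. So the population matrix $\Omega$ of a finite basis is nonsingular. By Appendix A.6 and polarization, $\hat\Omega^{-1}\hat\Lambda\to\Omega^{-1}\Lambda$ in probability. For large $J$, $\Lambda\ne0$.

Since $\hat M_\psi$ is linear in $\psi$, the expansion of Proposition 5 holds for $\hat\tau_J$ with the limiting coefficients. Its variance is $1/(\Lambda^\top\Omega^{-1}\Lambda)$, the minimum of $v_\psi$ over the span. By Step 2, this decreases to $v^*$.

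The influence function $-\varphi_\psi/\Lambda_\psi$ is orthogonal to every symmetric perturbation of $Q$ and every perturbation of $\pi_T,\pi_C$, and it has inner product one with $\ell$. Regularity follows from Le Cam's third lemma. $\square$

### A.8 Proof of Proposition 7

Normalize as in Appendix A.3, with $\lambda=1-q$. Represent the benchmark by independent $V_i\sim$ Bernoulli$(\sqrt\lambda)$ and $\pi_d\equiv\sqrt\lambda$. This is an interior point with a unique axis, and
$$\ell=V_TV_C\frac{X_T-rX_C}{1-r^2}+V_T(1-V_C)X_T.$$

Write $\psi=\chi\,f_1\otimes f_1$ and $\bar\chi(x)=E[\chi(X_T,X_C)\mid X_T=x]$. By Appendix A.7, $\mathcal A$ consists of the functions
$$\varphi=\frac{R_TR_C\,\chi(X_T,X_C)}{\lambda^2}-\frac{R_T\bar\chi(X_T)-R_C\bar\chi(X_C)}{\lambda}$$
with $\chi$ antisymmetric and square-integrable. Let $\varphi^*$ correspond to $\chi=x-x'$, for which $\bar\chi(x)=(1-r)x$.

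**Step 1: The optimal direction.** For any $\chi$, put $\eta=E[\chi X_T]$. Then $E[\chi X_C]=-\eta$, and $E[\bar\chi(X_d)X_{d'}]$ equals $\eta$ if $d=d'$ and $r\eta$ otherwise.

Both $\ell$ and $\varphi^*$ are linear in $(X_T,X_C)$, with coefficients determined by attrition indicators that are independent of the outcomes. So $E[\varphi\ell]$ and $E[\varphi\varphi^*]$ are both fixed multiples of $\eta$. The second multiple is nonzero, since $\varphi^*\neq0$. The projection of $\ell$ on $\mathcal A$ is therefore proportional to $\varphi^*$, and $v^*=E[\varphi^{*2}]/(E[\varphi^*\ell])^2$.

**Step 2: Evaluation.** Direct calculation gives $E[\varphi^*\ell]=1-(1-r)=r$ and
$$E[\varphi^{*2}]=\frac{2(1-r)}{\lambda^2}-\frac{4(1-r)^2}{\lambda}+(1-r)^2\Big(\frac2\lambda-2r\Big)=\frac{2(1-r)}{\lambda^2}\big[r^2+q(1-r)(1+2r-rq)\big].$$
Divide by $r^2$ and restore the factor $\sigma^2$. $\square$
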